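# A Short Convergence Proof for ADMM-Based Power Flow Controllers With Summable Output Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the main convergence theorem of Zhang, Hong, Dall'Anese, Dhople, and Xu for feedback controllers based on the alternating direction method of multipliers (ADMM). The controllers address a convex, linearized AC optimal power flow (OPF) problem, and they use measured inverter outputs in place of setpoints. The iterates converge to a primal-dual solution, provided that one exists, the network cost has a Lipschitz gradient, the stepsize obeys the original bound, and the output errors are summable. The proof shows that two distances to a solution interlace. Each half of an iteration gives one inequality by expansion of a square, and the output error costs one triangle inequality. No auxiliary iteration or operator-splitting theorem is needed, and equality in the stepsize bound requires no separate argument.**

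***Index Terms*—ADMM, convergence analysis, feedback control, inexact updates, optimal power flow.**

## I. Introduction

This paper revisits the controllers designed in [1] to drive inverter-interfaced renewable energy sources (RESs) to a solution of a linearized AC OPF problem. They run an ADMM in which the voltage update is one projected-gradient step, and in which the voltage and multiplier updates use measured output powers. The main result, [1, Theorem 1], states that the iterates converge under a stepsize bound when the differences between outputs and setpoints are summable. Its proof introduces an error-free copy of each iterate and proceeds through three lemmas and four appendices. The aim here is to prove the same theorem with as little apparatus as possible.

Earlier analyses of inexact ADMM include [2], which treats summable errors through the Douglas–Rachford method [3] and the proximal point algorithm. ADMM with the multiplier updated between the primal blocks is interpreted as a proximal point method in [4], and this view yields very short proofs of ergodic rates in [5]. Convergence of error-free proximal point iterates in a singular metric is established in [6], using a Lipschitz property of a generalized resolvent. A short proof for the Douglas–Rachford method appears in [7], where errors are left out to avoid their technicalities. Error-free ADMM with a gradient step is analyzed in [8] by means of cocoercivity and an Opial lemma. Quadratic majorization of the smooth term is studied in [9] and, with inexact primal subproblems, in [10]. Inexact primal-dual methods are analyzed directly in [11], with a strict stepsize bound and a recursion lemma to bound the iterates.

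The shortest earlier route to the full theorem known to the author is to rewrite the controller as the primal-dual method of Condat [12] and Vũ [13], whose theory allows summable errors; see [8] for this kind of rewriting. The work then lies in the cited theory. It uses conjugate functions, maximal monotonicity of a saddle operator, the Baillon–Haddad theorem, compositions of averaged operators, and the inexact Krasnosel'skii–Mann theorem. It also needs a second argument when its metric is singular, which the bound in [1] permits for an affine network cost. That theory covers more, including relaxation and larger stepsizes, but none of these tools is needed for the theorem of [1].

The proof below alternates between two distances to a solution. The first is a true norm of the voltage and multiplier errors, so it yields boundedness and convergence directly. The second depends on the setpoint $u$ and the multiplier $\lambda$ only through $\lambda+\rho u$, where $\rho$ is the penalty parameter. The controller reads its measurement through the same combination, so an output error is just a translation for this distance. The setpoint update bounds the second distance by the first, and the next voltage update bounds the first by the second, up to the error.

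Neither distance is new. The first is the one used in [1], and it is analogous to those in [7] and [14, Appendix A]. The second is the Douglas–Rachford distance of [2]–[6], with a proximal term added. Expanding a square whose cross term has a known sign is classical (see [7, Lemma 1.2]), as are the estimate for the smooth term (see [11, eq. (3.9)]) and the closing quasi-Fejér argument [15]. The contribution is their arrangement, which the author has not found elsewhere. It provides:

- a self-contained proof of [1, Theorem 1] from one lemma, with no error-free iterates and no case distinctions; and
- the same conclusion under a weaker stepsize condition, and for the exact voltage update when the network matrix has full column rank.

## II. Problem Formulation

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a symmetric matrix $S\succeq0$, write $\|x\|_S^2:=x^\top Sx$. The projection onto a closed convex set $\mathcal V$ is $\mathcal P_{\mathcal V}$, and $[x;z]$ stacks two column vectors. A superscript $k$ stands for the sampling instant $t_k$ of [1].

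### B. Problem setup

In stacked form, the linearized OPF problem [1, eq. (12)] is

$$
\min_{\Delta\in\mathcal V,\;u\in\mathcal Y}\; H(\Delta)+G(u)
\qquad\text{s.t.}\qquad \Phi\Delta-u+d=0. \tag{1}
$$

Here $\Delta\in\mathbb R^n$ collects the voltage deviations, $u\in\mathbb R^m$ the setpoints, and $d\in\mathbb R^m$ the loads. In [1], $n=m=2N$, $G(u)=\sum_iG_i(u_i)$, and $\mathcal Y=\prod_i\mathcal Y_i$, with $\mathcal Y_i=\{0\}$ at nodes without an RES. This structure is not needed, and $\Phi\in\mathbb R^{m\times n}$ may be arbitrary.

The primal-dual optimal set $W^*$ consists of the points $w^*=[u^*;\Delta^*;\lambda^*]\in\mathcal Y\times\mathcal V\times\mathbb R^m$ such that

$$
\langle\nabla H(\Delta^*)-\Phi^\top\lambda^*,\,\Delta-\Delta^*\rangle\ge0\qquad\forall\,\Delta\in\mathcal V, \tag{2a}
$$

$$
G(u)-G(u^*)+\langle\lambda^*,\,u-u^*\rangle\ge0\qquad\forall\,u\in\mathcal Y, \tag{2b}
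$$

$$
\Phi\Delta^*-u^*+d=0. \tag{2c}
$$

These are the Karush–Kuhn–Tucker conditions of (1). For differentiable $G$, they are equivalent to the equation $D(w^*)=0$ of [1]. The standing hypotheses of [1], namely convexity and solvability, are as follows.

**Assumption 1.** *The functions $H:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^m\to\mathbb R$ are convex, and $H$ is continuously differentiable. The sets $\mathcal V$ and $\mathcal Y$ are closed and convex, and $W^*$ is nonempty.*

The function $G$ is continuous, being finite and convex, but it need not be differentiable.

## III. Analysis of the Online OPF Solver

### A. The feedback controller

Let $y^k\in\mathbb R^m$ be the measured output, and put $\eta^k:=\|y^k-u^k\|$. From an arbitrary $w^0$, the controller [1, eqs. (19b)–(19d)] generates $w^k=[u^k;\Delta^k;\lambda^k]$, $k\ge1$, by

$$
\Delta^k=\mathcal P_{\mathcal V}\big(\Delta^{k-1}-g^{k-1}/L\big), \tag{3a}
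$$

$$
\lambda^k=\lambda^{k-1}-\rho\,(\Phi\Delta^k-y^{k-1}+d), \tag{3b}
$$

$$
u^k=\arg\min_{u\in\mathcal Y}\;G(u)+\frac\rho2\big\|\Phi\Delta^k-u+d-\lambda^k/\rho\big\|^2. \tag{3c}
$$

Here $L,\rho>0$, and

$$
g^{k-1}=\nabla H(\Delta^{k-1})+\rho\,\Phi^\top\big(\Phi\Delta^{k-1}-y^{k-1}+d-\lambda^{k-1}/\rho\big) \tag{4}
$$

is the gradient of the augmented Lagrangian that is minimized in [1, eq. (19a)].

*Remark.* The formula displayed for this gradient in [1] contains misprints. It omits the factor $\rho$, sums only over RES nodes, and gives the multiplier the sign opposite to that in the other updates and in the optimality conditions. Section IV shows that the printed sign can cause divergence. The Lipschitz inequality in [1, Assumption 2] is also printed in reverse, and it is read here in the usual direction.

### B. Convergence analysis

The next hypothesis is [1, Assumption 2].

**Assumption 2.** *The gradient $\nabla H$ is Lipschitz with constant $\gamma\ge0$, the errors satisfy $\sum_k\eta^k<\infty$, and*

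$$
S:=LI-\rho\,\Phi^\top\Phi\succeq\gamma I. \tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the sequence $\{w^k\}$ generated by (3) converges to a point $w^\infty=[u^\infty;\Delta^\infty;\lambda^\infty]\in W^*$, and $y^k\to u^\infty$.*

This is [1, Theorem 1]. The stability of the inverter dynamics, which is also assumed there, is not needed: $\{y^k\}$ may be any sequence with summable errors.

The Lipschitz condition and (5) enter the proof only through $S\succeq0$ and the inequality

$$
E(x,z):=H(z)+\langle\nabla H(z),x-z\rangle+\tfrac12\|x-z\|_S^2-H(x)\ge0\qquad\forall\,x,z\in\mathbb R^n. \tag{6}
$$

This inequality follows from (5) because

$$
H(x)-H(z)-\langle\nabla H(z),x-z\rangle
=\int_0^1\langle\nabla H(z+t(x-z))-\nabla H(z),\,x-z\rangle\,dt
\le\frac\gamma2\|x-z\|^2 .
$$

For $k\ge1$, define

$$
r^k:=\Phi\Delta^k-u^k+d,\qquad
h^k:=\nabla H(\Delta^{k-1})+S(\Delta^k-\Delta^{k-1}),\qquad
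E_k:=E(\Delta^k,\Delta^{k-1}).
$$

By (3b) and (4), $g^{k-1}+L(\Delta^k-\Delta^{k-1})=h^k-\Phi^\top\lambda^k$. The first-order conditions for the projection (3a) and the minimization (3c) are therefore

$$
\langle h^k-\Phi^\top\lambda^k,\,\Delta-\Delta^k\rangle\ge0\qquad\forall\,\Delta\in\mathcal V, \tag{7a}
$$

$$
G(u)-G(u^k)+\langle\lambda^k-\rho r^k,\,u-u^k\rangle\ge0\qquad\forall\,u\in\mathcal Y. \tag{7b}
$$

Given $w^*\in W^*$, let a tilde denote the deviation from it, so that $\tilde u^k=u^k-u^*$, $\tilde\Delta^k=\Delta^k-\Delta^*$, and $\tilde\lambda^k=\lambda^k-\lambda^*$. The two distances $a_k,b_k\ge0$ are defined by

$$
a_k^2:=L\|\tilde\Delta^k\|^2+\frac1\rho\|\tilde\lambda^k\|^2,
\qquad
b_k^2:=\|\tilde\Delta^k\|_S^2+\frac1\rho\|\tilde\lambda^k+\rho\tilde u^k\|^2 . \tag{8}
$$

**Lemma 1.** *Under Assumptions 1 and 2, for every $w^*\in W^*$ and every $k\ge1$,*

$$
b_k^2+\rho\|r^k\|^2\le a_k^2, \tag{9a}
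$$

$$
a_k^2+2E_k\le\big(b_{k-1}+\sqrt\rho\,\eta^{k-1}\big)^2. \tag{9b}
$$

The lemma forces $a_k$ and $b_k$ to have a common limit. The remainders $r^k$ and $E_k$ must then tend to zero, which turns (7) into (2) at a cluster point. Lemma 1 is proved in Appendix A, and Theorem 1 in Appendix B.

The proof of the lemma does not use summability. For arbitrary errors, chaining its two inequalities gives

$$
a_k\le b_0+\sqrt\rho\sum_{j=0}^{k-1}\eta^j,\qquad k\ge1. \tag{10}
$$

### C. Relaxing the requirements on the voltage update

The same proof covers two variants. The first uses a majorization condition of the kind employed in [9], [10]. The second is "Option 1" of [1], whose analysis is omitted there.

**Corollary 1.** *Let Assumption 1 hold and let $\sum_k\eta^k<\infty$. The conclusion of Theorem 1 holds in each of the following cases:*

1. *The controller is (3), and (6) holds with $S=LI-\rho\Phi^\top\Phi$.*
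2. *The matrix $\Phi$ has full column rank, and (3a) is replaced by*

$$
\Delta^k=\arg\min_{\Delta\in\mathcal V}\;H(\Delta)+\frac\rho2\big\|\Phi\Delta-y^{k-1}+d-\lambda^{k-1}/\rho\big\|^2 .
$$

The proof is in Appendix C.

## IV. Examples

Two scalar examples clarify the hypotheses. In both, $H=G=0$, $\Phi=1$, $d=0$, $\mathcal Y=\{0\}$, and $L=\rho$, so (5) holds with $\gamma=0$.

The first concerns the sign in (4). Let $\mathcal V=\mathbb R$, $\rho=1$, and $y^k=u^k=0$, so that $W^*=\{0\}$. Iteration (3) gives $\Delta^k=\lambda^{k-1}$ and $\lambda^k=0$, and it reaches the solution in two steps. The formula printed in [1] gives $\Delta^k=-\lambda^{k-1}$ and $\lambda^k=2\lambda^{k-1}$, which diverges if $\lambda^0\ne0$.

The second concerns the errors. Let $\mathcal V=\{0\}$, $w^0=w^*=0$, and $y^k=\eta^k\ge0$. Then $\lambda^k=\rho\sum_{j<k}\eta^j$. Hence (10) holds with equality, and $\{w^k\}$ converges exactly when the errors are summable.

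## V. Conclusions and Future Work

For a solvable convex problem with summable output errors, the convergence theorem of [1] follows, over its whole stepsize range, from two interlacing inequalities and one subsequence argument. Persistent errors, which [1, Theorem 2] treats under strong convexity, were not considered. Since Lemma 1 does not use summability, it may be a useful starting point for that setting and for time-varying loads.

## Appendix A: Proof of Lemma 1

*Proof:* By the definition of $S$,

$$
a_k^2=\|\tilde\Delta^k\|_S^2+\rho\|\Phi\tilde\Delta^k\|^2+\frac1\rho\|\tilde\lambda^k\|^2. \tag{11}
$$

*The setpoint update.* Adding (7b) at $u=u^*$ to (2b) at $u=u^k$ gives $\langle\rho r^k-\tilde\lambda^k,\tilde u^k\rangle\ge0$. By (2c), $\Phi\tilde\Delta^k=\tilde u^k+r^k$. Expanding the squares in (11) and in $b_k^2$ therefore yields

$$
a_k^2-b_k^2=\rho\|r^k\|^2+2\langle\rho r^k-\tilde\lambda^k,\tilde u^k\rangle\ge\rho\|r^k\|^2,
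$$

which is (9a).

*The voltage update.* Adding (7a) at $\Delta=\Delta^*$ to (2a) at $\Delta=\Delta^k$ gives

$$
\langle\tilde\lambda^k,\Phi\tilde\Delta^k\rangle\ge\langle h^k-\nabla H(\Delta^*),\tilde\Delta^k\rangle. \tag{12}
$$

Convexity of $H$ gives

$$
\langle\nabla H(\Delta^{k-1}),\tilde\Delta^{k-1}\rangle\ge H(\Delta^{k-1})-H(\Delta^*),
\qquad
-\langle\nabla H(\Delta^*),\tilde\Delta^k\rangle\ge H(\Delta^*)-H(\Delta^k).
$$

Put $\delta:=\Delta^k-\Delta^{k-1}$, so that $\tilde\Delta^k=\tilde\Delta^{k-1}+\delta$. Inserting these two bounds in (12),

$$
\begin{aligned}
\langle\tilde\lambda^k,\Phi\tilde\Delta^k\rangle
&\ge H(\Delta^{k-1})-H(\Delta^k)+\langle\nabla H(\Delta^{k-1}),\delta\rangle+\langle S\delta,\tilde\Delta^k\rangle\\
&=E_k-\tfrac12\|\delta\|_S^2+\langle S\delta,\tilde\Delta^k\rangle\\
&=E_k+\tfrac12\|\tilde\Delta^k\|_S^2-\tfrac12\|\tilde\Delta^{k-1}\|_S^2 .
\end{aligned} \tag{13}
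$$

In view of (11), this says

$$
a_k^2+2E_k\le\|\tilde\Delta^{k-1}\|_S^2+\frac1\rho\|\tilde\lambda^k+\rho\Phi\tilde\Delta^k\|^2. \tag{14}
$$

*The output error.* By (3b) and (2c),

$$
\tilde\lambda^k+\rho\Phi\tilde\Delta^k=(\tilde\lambda^{k-1}+\rho\tilde u^{k-1})+\rho\,(y^{k-1}-u^{k-1}).
$$

The triangle inequality for the seminorm $(x,q)\mapsto(\|x\|_S^2+\|q\|^2/\rho)^{1/2}$ now bounds the right-hand side of (14) by $(b_{k-1}+\sqrt\rho\,\eta^{k-1})^2$. This is (9b). ■

## Appendix B: Proof of Theorem 1

*Proof:* Fix any $w^*\in W^*$. By Lemma 1 and (6),

$$
a_{k+1}-\sqrt\rho\,\eta^k\le b_k\le a_k,\qquad k\ge1.
$$

Thus the nonnegative sequence $a_k+\sqrt\rho\sum_{j\ge k}\eta^j$ is nonincreasing. Hence $a_k$ converges, and $b_k$ has the same limit. By (9), $r^k\to0$ and $E_k\to0$.

Since $a_k$ is bounded, so are $\Delta^k$, $\lambda^k$, and $u^k=\Phi\Delta^k+d-r^k$. Choose a subsequence along which $(w^k,\Delta^{k-1})\to(w^\infty,z)$. Then $E(\Delta^\infty,z)=0$. The differentiable function $E(\cdot,z)$ is nonnegative on $\mathbb R^n$, so its gradient vanishes at $\Delta^\infty$:

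$$
\nabla H(z)+S(\Delta^\infty-z)=\nabla H(\Delta^\infty).
$$

That is, $h^k\to\nabla H(\Delta^\infty)$ along the subsequence. Passing to the limit in (7) and in the definition of $r^k$ gives (2) at $w^\infty$. Since $\mathcal V$ and $\mathcal Y$ are closed, $w^\infty\in W^*$.

Now take $w^*=w^\infty$ in the first paragraph. The corresponding sequence $a_k$ converges, and it tends to zero along the subsequence, so $a_k\to0$. Therefore $\Delta^k\to\Delta^\infty$ and $\lambda^k\to\lambda^\infty$. Finally, $u^k=\Phi\Delta^k+d-r^k\to u^\infty$, and $y^k\to u^\infty$ because $\eta^k\to0$. ■

## Appendix C: Proof of Corollary 1

*Proof:* In case 1, convexity of $H$ and (6) give $\frac12(x-z)^\top S(x-z)\ge E(x,z)\ge0$. Hence $S\succeq0$, and Appendices A and B apply as written.

In case 2, the subproblem is strongly convex, and its unique solution satisfies (7a) with $h^k:=\nabla H(\Delta^k)$. Set $S:=0$ and $E_k:=0$, and define $a_k$ by (11). By the rank condition, $a_k$ is again a norm of $[\tilde\Delta^k;\tilde\lambda^k]$. The conclusion of (13) now reads $\langle\tilde\lambda^k,\Phi\tilde\Delta^k\rangle\ge0$, which follows from (12) and convexity of $H$. The rest of Appendix A is unchanged. So is Appendix B, except that $h^k\to\nabla H(\Delta^\infty)$ along the subsequence now follows directly from continuity of $\nabla H$, without the function $E$. ■

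## References

[1] Y. Zhang, M. Hong, E. Dall'Anese, S. Dhople, and Z. Xu, "Distributed controllers seeking AC optimal power flow solutions using ADMM," *IEEE Trans. Smart Grid*, vol. 9, no. 5, 2018.

[2] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[3] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, pp. 964–979, 1979.

[4] X. Cai, G. Gu, B. He, and X. Yuan, "A proximal point algorithm revisit on the alternating direction method of multipliers," *Sci. China Math.*, vol. 56, no. 10, pp. 2179–2186, 2013.

[5] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[6] K. Bredies, E. Chenchene, D. Lorenz, and E. Naldi, "Degenerate preconditioned proximal point algorithms," arXiv:2109.11481, 2021.

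[7] B. F. Svaiter, "A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem," arXiv:1809.00967, 2018.

[8] S. Banert, R. I. Boţ, and E. R. Csetnek, "Fixing and extending some recent results on the ADMM algorithm," arXiv:1612.05057, 2016.

[9] M. Li, D. Sun, and K.-C. Toh, "A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization," arXiv:1412.1911, 2014.

[10] L. Chen, D. Sun, and K.-C. Toh, "An efficient inexact symmetric Gauss–Seidel based majorized ADMM for high-dimensional convex composite conic programming," arXiv:1506.00741, 2015.

[11] J. Rasch and A. Chambolle, "Inexact first-order primal-dual algorithms," arXiv:1803.10576, 2018.

[12] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, no. 2, pp. 460–479, 2013.

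[13] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[14] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, pp. 1–122, 2011.

[15] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001, pp. 115–152.
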